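# A Short Proof of the Accuracy–Invariance Frontier in Invariant Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation $Z$ that retains information about a target $Y$ usually leaks information about a correlated attribute $A$. The main theorem of Zhao, Dan, Aragam, Jaakkola, Gordon and Ravikumar (2022) determines this tradeoff under squared loss. It bounds $\operatorname{Var}\mathbb E[Y\mid Z]$ in terms of $\operatorname{Var}\mathbb E[A\mid Z]$, and the bound is attained under a regularity condition. Their proof first bounds a Lagrangian and then solves a dual problem. We prove the theorem with one application of the triangle inequality in $L^2$, allowing noisy labels and randomized representations and assuming only finite variances. The same step exhibits an optimal representation and gives a necessary and sufficient condition for attainment. We also give short proofs of their Lagrangian bound and their two extremal results for classification.

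## 1 Introduction

In fairness, privacy and domain generalization, one wants features that predict a target $Y$ and reveal little about an attribute $A$. When $Y$ and $A$ are dependent, the two goals conflict. Zhao et al. (2022) studied this conflict through the set of accuracy–leakage pairs that representations can achieve. Their central result is a closed formula for the Pareto frontier of this set in regression.

In this paper we derive the formula directly. Conditional expectation is linear and cannot increase variance. Hence, for every $s\ge0$,

$$\operatorname{sd}\big(\mathbb E[Y\mid Z]\big)\;\le\; s\cdot\operatorname{sd}\big(\mathbb E[A\mid Z]\big)+\operatorname{sd}(Y-sA).$$

For positively correlated, noiseless labels, one choice of $s$ turns this inequality into the frontier. Whenever the frontier is attained and the correlation is imperfect, the residual $Y-sA$ is an optimal representation.

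### 1.1 Our Contributions

- We prove the frontier bound (Theorem 5.3 of Zhao et al.) in its general noisy form in a few lines (Theorem 4). The proof uses no kernel, eigenvalue computation, duality or calculus.
- We recover its tightness under their regularity condition and for Gaussian features. Reading off the equality case also tells us exactly which distributions attain it (Theorems 6 and 7).
- For completeness, we give short proofs of their other extremal results (Theorem 2 and Propositions 3 and 5).

No result from their paper is assumed.

### 1.2 Related Work

Zhao et al. (2022) bound the Lagrangian $\lambda\operatorname{Var}\mathbb E[A\mid Z]-\operatorname{Var}\mathbb E[Y\mid Z]$ in two ways. One uses a semidefinite relaxation, the spectrum of a rank-two operator and von Neumann's trace inequality. The other avoids kernels and uses a discriminant argument for covariances. They then obtain the frontier by optimizing over $\lambda$, with a case analysis. We know of no later simplification. Our proof of the frontier skips both stages.

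The underlying Euclidean fact is not new. It is a form of the triangle inequality for angles (see Rao, 1976), which Shao et al. (2026) apply to correlations in concept erasure. Closest in form is Lemma 1 of Branciard (2013), proved for quantum measurement errors. Applied to the orthogonal vectors $Py$ and $a-Pa$ of Section 5, it expresses the same constraint. One could reach the frontier by proving either result and converting it into the stated formula. Our argument needs only the triangle inequality for norms, and it produces the optimizer along the way.

Neighboring tradeoffs have been solved by Tripathy, Wang and Ishwar (2017), for Gaussian data with leakage measured by mutual information, and by Sadeghi, Dehdashtian and Boddeti (2022), for kernel dependence measures. Regressing out the protected attribute is a standard device in fair regression (Komiyama et al., 2018). For classification, Li and El Gamal (2018, Proposition 1) give a closely related and more general formula in terms of functional representations.

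## 2 Preliminaries

Fix a joint distribution of an input $X$, a target $Y$ and an attribute $A$. A *representation* $Z$ is a possibly randomized function of $X$, so that $Z$ is conditionally independent of $(Y,A)$ given $X$. We write $H$ for entropy and $I$ for mutual information. For real random variables, $\langle u,v\rangle=\mathbb E[uv]$ and $\|u\|^2=\mathbb E[u^2]$.

The least cross-entropy risk in predicting $Y$ from $Z$ is $H(Y)-I(Y;Z)$. The least squared-loss risk is $\operatorname{Var}(Y)-\operatorname{Var}\mathbb E[Y\mid Z]$. The same formulas hold for $A$.

## 3 The Feasible Region

Following Zhao et al., define

$$\mathcal R_{\rm CE}=\big\{(I(Y;Z),\,I(A;Z))\big\},\qquad \mathcal R_{\rm LS}=\big\{(\operatorname{Var}\mathbb E[Y\mid Z],\,\operatorname{Var}\mathbb E[A\mid Z])\big\},$$

where $Z$ ranges over all representations. The first coordinate measures accuracy and the second measures leakage.

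**Proposition 1.** *Both regions are convex.*

Two extreme points are of special interest. The point $E_Y^*$ has the greatest accuracy among points with zero leakage. The point $E_A^*$ has the least leakage among points with full accuracy. The Pareto frontier joins them.

## 4 Classification

As in Zhao et al., let $Y,A\in\{0,1\}$ be functions of $X$, with $0<\Pr(A=1)<1$. Put $m_i=\Pr(Y=1\mid A=i)$ and $\Delta=|m_1-m_0|$.

**Theorem 2** (Zhao et al., Theorems 4.1 and 4.2).

$$\max_{Z:\,I(A;Z)=0}I(Y;Z)=H(Y)-\Delta\,H(A),\qquad \min_{Z:\,I(Y;Z)=H(Y)}I(A;Z)=I(A;Y).$$

As a check, for independent $Y$ and $A$ the two values are $H(Y)$ and $0$, so there is no tradeoff. The upper bound follows from concavity of entropy (Appendix B).

## 5 Regression

Let $Y$ and $A$ be square integrable. Define

$$\bar Y=\mathbb E[Y\mid X]-\mathbb EY,\qquad \bar A=\mathbb E[A\mid X]-\mathbb EA,\qquad V_Y=\|\bar Y\|^2,\qquad V_A=\|\bar A\|^2.$$

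Assume $V_Y,V_A>0$, so that the correlation $\rho$ of $\bar Y$ and $\bar A$ is defined, and put $r=|\rho|$. In the noiseless case, $V_Y=\operatorname{Var}(Y)$, $V_A=\operatorname{Var}(A)$ and $\rho=\operatorname{Corr}(Y,A)$.

Set $y=\bar Y/\sqrt{V_Y}$ and $a=\pm\bar A/\sqrt{V_A}$, with the sign chosen so that

$$\|y\|=\|a\|=1,\qquad \langle y,a\rangle=r.$$

For a representation $Z$, let $P=\mathbb E[\,\cdot\mid Z]$, which is an orthogonal projection in $L^2$. Conditional independence gives $\mathbb E[Y\mid Z]=\mathbb E[\mathbb E[Y\mid X]\mid Z]$, and likewise for $A$. Therefore

$$\operatorname{Var}\mathbb E[Y\mid Z]=V_Y\|Py\|^2,\qquad \operatorname{Var}\mathbb E[A\mid Z]=V_A\|Pa\|^2. \tag{1}$$

### 5.1 $E_Y^*$ and $E_A^*$: The Two Extreme Points

**Proposition 3** (Zhao et al., Theorems 5.1 and 5.2). *If $\operatorname{Var}\mathbb E[A\mid Z]=0$, then $\operatorname{Var}\mathbb E[Y\mid Z]\le(1-r^2)V_Y$. If $\operatorname{Var}\mathbb E[Y\mid Z]=V_Y$, then $\operatorname{Var}\mathbb E[A\mid Z]\ge r^2V_A$.*

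The first claim holds because $Pa=0$ lets us subtract $ra$ from $y$ without changing $Py$. When some leakage is allowed, it is natural to subtract a smaller multiple of $a$. This is the idea behind the next proof.

### 5.2 The Whole Frontier

For $0\le\alpha\le r^2$, define

$$F(\alpha)=\Big(r\sqrt\alpha+\sqrt{(1-r^2)(1-\alpha)}\Big)^2=2r\sqrt{(1-r^2)\alpha(1-\alpha)}+1-\alpha-r^2+2\alpha r^2.$$

**Theorem 4** (Main theorem; Zhao et al., Theorem 5.3 and its noisy version). *Let $0\le\alpha\le r^2$. Every representation with $\operatorname{Var}\mathbb E[A\mid Z]\le\alpha V_A$ satisfies*

$$\operatorname{Var}\mathbb E[Y\mid Z]\le F(\alpha)\,V_Y.$$

As a check, $F(0)=1-r^2$ and $F(r^2)=1$, matching the two extreme points.

**Proof.** If $\alpha=1$, then $F(\alpha)=1$ and the claim is just $\|Py\|\le1$. Otherwise put

$$t=\sqrt{\frac{1-r^2}{1-\alpha}},\qquad s=r-t\sqrt\alpha. \tag{2}$$

Since $\alpha\le r^2$, we have $t\le1$ and hence $s\ge0$. Moreover,

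$$\|y-sa\|^2=(1-r^2)+(r-s)^2=t^2(1-\alpha)+t^2\alpha=t^2.$$

By (1), the hypothesis says that $\|Pa\|\le\sqrt\alpha$. The triangle inequality now gives

$$\|Py\|\le s\|Pa\|+\|P(y-sa)\|\le s\sqrt\alpha+t=r\sqrt\alpha+t(1-\alpha)=\sqrt{F(\alpha)}. \tag{3}$$

Square and apply (1). ∎

**Remark.** Zhao et al. print the first term of $F$ with $\rho$ in place of $|\rho|$. The absolute value is needed: replacing $A$ by $-A$ does not change the problem, and $F$ is attained for Gaussian data of either sign (Theorem 6).

We no longer need the Lagrangian bound, but it too has a short proof.

**Proposition 5** (Zhao et al., Theorem 5.4). *For every $\lambda\ge0$ and every representation $Z$,*

$$\lambda\operatorname{Var}\mathbb E[A\mid Z]-\operatorname{Var}\mathbb E[Y\mid Z]\ge\tfrac12\Big\{\lambda V_A-V_Y-\sqrt{(\lambda V_A+V_Y)^2-4\lambda r^2V_AV_Y}\Big\}.$$

### 5.3 When Is the Frontier Attained?

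Suppose $r<1$, so that $t>0$, and normalize the residual from the proof:

$$w=\frac{y-sa}{t}.$$

This is a function of $X$. By (2) and (3),

$$\|w\|=1,\qquad \langle a,w\rangle=\frac{r-s}{t}=\sqrt\alpha,\qquad \langle y,w\rangle=s\sqrt\alpha+t=\sqrt{F(\alpha)}. \tag{4}$$

**Theorem 6.** *Let $0\le\alpha\le r^2$. If $r=1$, the bound of Theorem 4 is attained. If $r<1$, it is attained if and only if*

$$\mathbb E[a\mid w]=\sqrt\alpha\,w\quad\text{almost surely},$$

*and then the deterministic scalar representation $Z=w$ attains it. This condition holds whenever $(\bar Y,\bar A)$ is jointly Gaussian.*

**Example.** Attainment can fail. Let $X=(Y,A)$, where $Y$ and $A$ are uniform on $\{\pm1\}$ with correlation $r\in(0,1)$, and let $\alpha<r^2$. Then $0<s<1$, so the four values $\pm1\pm s$ of $y-sa$ are distinct. Thus $w$ determines $a$, and $\mathbb E[a\mid w]=a$ has norm $1>\sqrt\alpha$.

Zhao et al. state tightness in terms of a feature map. Let $\varphi(X)$ be a square-integrable random element of a separable Hilbert space $\mathbb H$, with covariance operator $\Sigma$. Suppose that $\bar Y$ and $\bar A$ belong to

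$$\mathcal L=\big\{\langle f,\varphi(X)-\mathbb E\varphi(X)\rangle_{\mathbb H}:f\in\mathbb H\big\}.$$

They call $(X,\varphi)$ *regular* if every operator $M$ with $0\preceq M\preceq\Sigma$ is the covariance of $\mathbb E[\varphi(X)\mid Z]$ for some representation $Z$.

**Theorem 7** (Zhao et al., Theorems 5.5 and 5.6, and the resulting region).

1. *If $\varphi(X)$ is Gaussian, then $(X,\varphi)$ is regular.*
2. *If $(X,\varphi)$ is regular, the bounds in Proposition 3, Theorem 4 and Proposition 5 are all attained.*
3. *Extend $F$ by setting $F=1$ on $[r^2,1]$. If $(X,\varphi)$ is regular, then*

$$\mathcal R_{\rm LS}=\big\{(\beta V_Y,\alpha V_A):\ \alpha,\beta\in[0,1],\ \beta\le F(\alpha),\ \alpha\le F(\beta)\big\}.$$

The remaining proofs for this section are in Appendix C.

## 6 Conclusion

The regression frontier follows from splitting the target into a nonnegative multiple of the protected attribute and a residual. The leakage constraint controls the first part, and the variance of the residual controls the second. The frontier is attained exactly when the regression of the attribute on that residual is linear. The argument does not determine the true frontier when this linearity fails.

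## Appendix A. Proof for Section 3

**Proof of Proposition 1.** We use the randomization of Zhao et al. Given $Z_0$ and $Z_1$, let $S\in\{0,1\}$ be an independent coin and put $Z=(S,Z_S)$. Then $I(Y;Z)=\sum_i\Pr(S=i)\,I(Y;Z_i)$. On the event $\{S=i\}$ we have $\mathbb E[Y\mid Z]=\mathbb E[Y\mid Z_i]$, which has mean $\mathbb EY$ for both values of $i$. Hence $\operatorname{Var}\mathbb E[Y\mid Z]$ is the same weighted average of the $\operatorname{Var}\mathbb E[Y\mid Z_i]$. The same identities hold for $A$. ∎

## Appendix B. Proofs for Classification (Section 4)

**Proof of Theorem 2.** Let $Z$ be independent of $A$. Write $\pi=\Pr(A=1)$ and $p_i=\Pr(Y=1\mid A=i,Z)$, and let $h$ be the binary entropy function. Independence gives $\mathbb Ep_i=m_i$ and

$$\Pr(Y=1\mid Z)=(1-\pi)p_0+\pi p_1.$$

This number is a convex combination of $0$, $1$ and one of $\pi,1-\pi$, in which the last point has weight $|p_1-p_0|$. For instance, when $p_1\ge p_0$ it equals $(1-p_1)\cdot0+p_0\cdot1+(p_1-p_0)\pi$. Since $h$ is concave, $h(0)=h(1)=0$ and $h(\pi)=h(1-\pi)=H(A)$, we obtain

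$$H(Y\mid Z)\ge\mathbb E|p_1-p_0|\cdot H(A)\ge\Delta\,H(A).$$

For attainment we use the threshold coupling of Zhao et al. Let $U$ be uniform on $[0,1]$ and independent of $A$, and put $Y'=\mathbf 1\{U\le m_A\}$. Then $(A,Y')$ has the law of $(A,Y)$. Draw $Z$ from the conditional law of $U$ given $(A,Y')$, evaluated at $(A,Y)$. This is a representation because $A$ and $Y$ are functions of $X$.

Now $Z$ is uniform and independent of $A$, and $Y=\mathbf 1\{Z\le m_A\}$. When $Z$ lies between $m_0$ and $m_1$, which has probability $\Delta$, the label $Y$ equals $A$ or $1-A$. Otherwise $Z$ determines $Y$. Thus $H(Y\mid Z)=\Delta H(A)$.

For the second identity, the constraint says that $Y$ is a function of $Z$. Hence $I(A;Z)=I(A;Z,Y)\ge I(A;Y)$, with equality for $Z=Y$. ∎

## Appendix C. Proofs for Regression (Section 5)

### C.1 Proof of Proposition 3

If $Pa=0$, then $\|Py\|^2=\|P(y-ra)\|^2\le\|y-ra\|^2=1-r^2$. If $\|Py\|=1$, then $Py=y$, so $\|Pa\|\ge\langle Pa,y\rangle=\langle a,y\rangle=r$. Apply (1). ∎

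### C.2 Proof of Proposition 5

Put $p=\sqrt\lambda\,\bar A+\bar Y$ and $q=\sqrt\lambda\,\bar A-\bar Y$. This substitution comes from the kernel-free proof of Zhao et al. The left side of the claim equals $\langle Pp,q\rangle$. Since the reflection $2P-\mathrm{Id}$ preserves norms,

$$2\langle Pp,q\rangle=\langle p,q\rangle+\langle(2P-\mathrm{Id})p,q\rangle\ge\langle p,q\rangle-\|p\|\|q\|.$$

Finally, $\langle p,q\rangle=\lambda V_A-V_Y$ and $\|p\|^2\|q\|^2=(\lambda V_A+V_Y)^2-4\lambda r^2V_AV_Y$. ∎

### C.3 Proof of Theorem 6

If $r=1$, then $F(\alpha)=\alpha$. Randomizing between $Z=X$ and a constant, as in Proposition 1, gives the point $(\alpha V_Y,\alpha V_A)$.

Let $r<1$. If $\mathbb E[a\mid w]=\sqrt\alpha\,w$, take $Z=w$. Then $Pa=\sqrt\alpha\,w$ and $Py=P(sa+tw)=\sqrt{F(\alpha)}\,w$, so the bound is attained.

Conversely, suppose $Z$ attains the bound. Equality in (3) forces $\|Pw\|=1$, so $Pw=w$ and $w$ is almost surely a function of $Z$. By (4), $\langle Pa,w\rangle=\langle a,w\rangle=\sqrt\alpha$. Therefore

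$$\|Pa-\sqrt\alpha\,w\|^2=\|Pa\|^2-\alpha\le0.$$

Thus $\mathbb E[a\mid Z]=\sqrt\alpha\,w$, and conditioning on $w$ gives the stated condition.

In the Gaussian case, $a-\sqrt\alpha\,w$ is centered and, by (4), uncorrelated with $w$. It is therefore independent of $w$, and the condition holds. ∎

### C.4 Proof of Theorem 7

**Part 1.** Let $0\preceq M\preceq\Sigma$. Both $M$ and $\Sigma-M$ are positive and of trace class, so there are independent centered Gaussian elements $G$ and $N$ with these covariances. The sum $\varphi'=\mathbb E\varphi(X)+G+N$ has the law of $\varphi(X)$. Draw $Z$ from the conditional law of $G$ given $\varphi'$, evaluated at $\varphi(X)$. Then $(\varphi(X),Z)$ has the law of $(\varphi',G)$. Hence $\mathbb E[\varphi(X)\mid Z]=\mathbb E\varphi(X)+Z$, which has covariance $M$.

**Part 2.** For a unit vector $v\in\mathcal L$, put $m=\mathbb E[v\,\varphi(X)]$ and $M=m\otimes m$. If $u\in\mathcal L$ corresponds to $f\in\mathbb H$, then

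$$\langle f,Mf\rangle_{\mathbb H}=\langle u,v\rangle^2\le\|u\|^2=\langle f,\Sigma f\rangle_{\mathbb H}.$$

Thus $0\preceq M\preceq\Sigma$, and regularity supplies a representation with

$$\|Pu\|^2=\langle u,v\rangle^2\quad\text{for all }u\in\mathcal L. \tag{5}$$

For Theorem 4 with $r<1$, take $v=w$ and use (4). The case $r=1$ is covered by Theorem 6. In both cases we obtain exactly the point $(F(\alpha)V_Y,\alpha V_A)$. The values $\alpha=0$ and $\alpha=r^2$ give the two bounds of Proposition 3.

For Proposition 5, take $p,q$ as in C.2. If the bound is zero, a constant $Z$ attains it. Otherwise $p,q\ne0$ and $\kappa=\langle p,q\rangle/(\|p\|\|q\|)<1$. Take

$$v=\frac{p/\|p\|-q/\|q\|}{\sqrt{2-2\kappa}}.$$

By (5), the Lagrangian equals

$$\lambda\langle\bar A,v\rangle^2-\langle\bar Y,v\rangle^2=\langle p,v\rangle\langle q,v\rangle=\tfrac12\|p\|\|q\|(\kappa-1),$$

which is the bound.

**Part 3.** Work in the coordinates $(\beta,\alpha)$. The inclusion $\subseteq$ follows from (1), Theorem 4, and Theorem 4 with $Y$ and $A$ exchanged.

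For the reverse inclusion, a constant $Z$ gives $(0,0)$ and $Z=X$ gives $(1,1)$. By convexity the diagonal is feasible. The point $(F(\alpha),\alpha)$ is feasible for $\alpha\le r^2$ by Part 2, and for $\alpha>r^2$ by mixing $(1,r^2)$ with $(1,1)$. Convexity then gives every point with $\alpha\le\beta\le F(\alpha)$. Exchanging $Y$ and $A$ gives every point with $\beta\le\alpha\le F(\beta)$. ∎
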